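# Nonlinear Shrinkage for Portfolio Selection with Arbitrary Signals: Markowitz Meets Kantorovich

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ledoit and Wolf (2014) identified the nonlinear shrinkage estimator that minimizes out-of-sample portfolio variance when the return signal is independent of the data and points in a uniformly random direction. We impose, in addition, a cap on the factor by which *any* signal can inflate the variance, and we determine the exact asymptotic trade-off between this cap and their loss. An estimator computed from the data by convex programming attains the trade-off. For Gaussian returns no estimator, rotation-equivariant or not, improves on it in a local minimax sense. Removing the cap gives back the Ledoit–Wolf optimum. We assume that the ratio of assets to observations has a positive limit other than one, that the standardized returns are i.i.d. with twelve moments, and that the population eigenvalues lie in a known compact subinterval of $(0,\infty)$. Their limiting distribution needs no regularity, and outlying eigenvalues are allowed.

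KEY WORDS: Condition number, large-dimensional asymptotics, local minimax optimality, nonlinear shrinkage, portfolio selection.

JEL CLASSIFICATION NOS: C13, G11.

## 1 Introduction

A Markowitz portfolio is built from a signal, which stands in for expected returns, and an estimated covariance matrix. Ledoit and Wolf (2014) showed how best to supply the second input when the number of assets $N$ is comparable to the sample size $T$. Their optimality theorem has two restrictions. The signal must be independent of the data, with a uniformly distributed direction. The competing estimators must apply a smooth function to the sample eigenvalues.

The first restriction matters in practice. Momentum is computed from the same returns as the covariance matrix, and expected returns may be aligned with the true sources of risk. A risk model is also often shared by many users whose signals its author never sees. Its author would like to guarantee that none of them bears more than a stated multiple of the optimal variance, and to sacrifice as little average performance as possible in doing so.

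Later research has refined the average-case theory. Ledoit and Wolf (2020) and Bodnar et al. (2026) give analytical estimators. Latimer and Robinson (2023), Lin and Pan (2024) and Ding et al. (2024) obtain convergence rates and limits for individual eigenvectors. The losses in these papers average over the spectrum, so they do not give such a guarantee. The work closest to ours is Donoho and Ghorbani (2018), which builds on Donoho et al. (2018). They link the worst signal to a relative condition number, and minimize it when the covariance matrix is the identity plus finitely many positive spikes. Their analysis reduces to $2\times2$ blocks, which is not possible for a general spectrum.

We make three contributions. First, we compute the limiting worst-case loss of every continuous shrinkage function, for an arbitrary bounded population spectrum. Second, we characterize the optimal trade-off between worst-case and average loss. For Gaussian data we prove that it is locally minimax among all estimators. Third, we construct a *bona fide* estimator that attains it. The Ledoit–Wolf formula is the uncapped end of the trade-off, and an explicit example shows that it can be strictly suboptimal at the other end.

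There are limits to these results. The optimal shrinkage function solves a convex program and is not, in general, given in closed form. The estimator requires prior bounds on the population eigenvalues. It also has a tuning parameter that must tend to zero slowly, at a rate we do not quantify. We report no backtests.

Section 2 defines the losses and Section 3 gives their limits. Section 4 contains the optimality results, Section 5 the example, and Section 6 the conclusion. Proofs are collected in the Appendix.

## 2 Loss Functions for Portfolio Selection

### 2.1 Out-of-Sample Variance

Let $\Sigma$ be the population covariance matrix, $\widehat\Sigma$ a positive-definite estimator, and $m\neq0$ a signal. Take the portfolio $w$ proportional to $\widehat\Sigma^{-1}m$ with $w'm=\|m\|$. Its out-of-sample variance is
$$\mathcal L(\widehat\Sigma,\Sigma,m):=m'm\,\frac{m'\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1}m}{(m'\widehat\Sigma^{-1}m)^2}.$$
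This is the loss of Ledoit and Wolf (2014). For well-conditioned matrices and an independent signal with uniform direction, it concentrates around the first quantity below; compare Engle et al. (2019).

**Definition 2.1.** *The average loss and the relative condition number are*
$$\bar{\mathcal L}(\widehat\Sigma,\Sigma):=\frac{N\operatorname{Tr}(\widehat\Sigma^{-1}\Sigma\widehat\Sigma^{-1})}{(\operatorname{Tr}\widehat\Sigma^{-1})^2},\qquad 
\kappa(\widehat\Sigma,\Sigma):=\frac{\lambda_{\max}(\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2})}{\lambda_{\min}(\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2})}.$$

### 2.2 Worst-Case Variance

**Proposition 2.1.** *With $\kappa=\kappa(\widehat\Sigma,\Sigma)$,*
$$\sup_{m\ne0}\frac{\mathcal L(\widehat\Sigma,\Sigma,m)}{\mathcal L(\Sigma,\Sigma,m)}=\frac{(\kappa+1)^2}{4\kappa}.\tag{2.1}$$
*Moreover, let $\widehat w$ minimize $w'\widehat\Sigma w$ over a closed convex set that excludes zero. Then $\widehat w'\Sigma\widehat w$ exceeds the minimum of $w'\Sigma w$ over that set by at most the factor (2.1).*

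Identity (2.1) is the Kantorovich inequality, in the form given by Donoho and Ghorbani (2018, Lemma 1.5.1). A bound on $\kappa$ thus covers all signals and all convex constraints at once, however they depend on the data or on $\Sigma$.

## 3 Large-Dimensional Asymptotic Limits of the Loss Functions

**Assumption 3.1** (Dimensionality). *As $T\to\infty$, $N/T\to c\in(0,\infty)$ with $c\neq1$.*

**Assumption 3.2** (Population Covariance Matrix). *The matrix $\Sigma_T$ is nonrandom, with eigenvalues in a known interval $J=[\underline\tau,\bar\tau]\subset(0,\infty)$. Their empirical distribution $H_T$ converges weakly to a law $H$. The set of eigenvalues converges in Hausdorff distance to a compact set $K$.*

**Assumption 3.3** (Data Generating Process). *We observe $Y_T=X_T\Sigma_T^{1/2}$. The $T\times N$ matrix $X_T$ has i.i.d. real entries with mean zero, variance one, and twelfth moment at most a constant $B_0$.*

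Both convergences in Assumption 3.2 always hold along subsequences. The set $K$ contains $\operatorname{Supp}(H)$. It may be much larger, since $o(N)$ eigenvalues can lie anywhere in $J$.

Let $S_T:=Y_T'Y_T/T$ have eigenvalues $\lambda_i$ and eigenvectors $u_i$. The empirical distribution $F_T$ of the $\lambda_i$ converges almost surely to a law $F$. For $z\in\mathbb C^+$, the Stieltjes transform $s(z)$ of $(1-c)\delta_0+cF$ is the unique solution in $\mathbb C^+$ of
$$z=-\frac1s+c\int\frac{t}{1+ts}\,dH(t)\tag{MP}$$
(Silverstein, 1995). Ledoit and Péché (2011, Theorem 4) prove the almost sure weak convergence
$$\frac1N\sum_i (u_i'\Sigma_Tu_i)\,\delta_{\lambda_i}\longrightarrow d^*\,dF .\tag{3.1}$$
Here $d^*(x)=1/(x|s(x)|^2)$ for $x>0$, and $d^*(0)=1/((c-1)s(0))$ if $c>1$. This is the oracle shrinkage function of Ledoit and Wolf (2014).

To describe the limit of $\kappa$, consider the Hilbert space
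$$\mathcal F:=\mathbb Ce\oplus L^2(H)\oplus L^2(H)^{\otimes2}\oplus\cdots,$$
where $e$ is a unit vector. Let $V$ be the isometry $\xi\mapsto 1\otimes\xi$, with $Ve$ the constant function $1$. For $\tau\in J$, let $D_\tau$ multiply $e$ by $\tau$ and multiply a function $g(t_1,\dots,t_n)$ by $t_1$. Set
$$W:=(\mathbb I+\sqrt c\,V)(\mathbb I+\sqrt c\,V)^*,\qquad Z_\tau:=D_\tau^{1/2}WD_\tau^{1/2}.\tag{3.2}$$
The pair $(D_\tau,Z_\tau)$ represents $(\Sigma_T,S_T)$ as seen from a population eigenvector with eigenvalue $\tau$.

We write shrinkage estimators as $f(S_T)^{-1}$, so that $f$ is the reciprocal of the usual shrinkage function. For positive continuous $f$ on $[0,\infty)$, put
$$\kappa(f,K):=\frac{\max_{\tau\in K}\max\operatorname{spec}\big(D_\tau^{1/2}f(Z_\tau)D_\tau^{1/2}\big)}{\min_{\tau\in K}\min\operatorname{spec}\big(D_\tau^{1/2}f(Z_\tau)D_\tau^{1/2}\big)},\qquad 
\mathcal L(f):=\frac{\int f^2d^*\,dF}{(\int f\,dF)^2}.$$

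**Theorem 3.1.** *Under Assumptions 3.1–3.3, the following holds almost surely. The set of sample eigenvalues converges in Hausdorff distance to $E:=\bigcup_{\tau\in K}\operatorname{spec}(Z_\tau)$. For all positive continuous $f$,*
$$\kappa\big(f(S_T)^{-1},\Sigma_T\big)\to\kappa(f,K),\qquad \bar{\mathcal L}\big(f(S_T)^{-1},\Sigma_T\big)\to\mathcal L(f).$$

The second limit is that of Ledoit and Wolf (2014, Theorem 3.1). For finitely many spikes, Belinschi et al. (2021) describe the outliers of polynomials in random matrices by a different method.

A single population eigenvalue can change $\kappa$ while leaving both $F$ and $E$ unchanged. The next result locates all such eigenvalues.

**Proposition 3.1.** *Under Assumptions 3.1–3.3, the set*
$$K^*:=J\setminus\{-1/s(x):x>0,\ x\notin E\}$$
*is compact and equals $\{\tau\in J:\operatorname{spec}(Z_\tau)\subset E\}$. In particular, $K\subset K^*$.*

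This is a form of the spike threshold that follows from Silverstein and Choi (1995) and Bai and Yao (2012). A guarantee based on the limiting sample spectrum has to cover all of $K^*$.

## 4 Optimal Covariance Matrix Estimator for Portfolio Selection

### 4.1 Oracle Estimator

With infima over positive continuous functions, define
$$\kappa_*:=\inf_f\kappa(f,K^*),\qquad \mathcal L_*(k):=\inf\{\mathcal L(f):\kappa(f,K^*)<k\}\quad\text{for }k\in(\kappa_*,\infty].$$

Let $\mathcal N_T(\eta)$ be the set of $N\times N$ covariance matrices such that:

- all eigenvalues lie in $J$ and within distance $\eta$ of $K^*$;
- the spectral distribution is within Lévy distance $\eta$ of $H$.

This set contains $\Sigma_T$ for large $T$.

**Definition 4.1.** *A sequence of estimators achieves the pair $(k,v)$ locally uniformly if, for every $\varepsilon>0$,*
$$\lim_{\eta\downarrow0}\ \limsup_{T\to\infty}\ \sup_{\Sigma\in\mathcal N_T(\eta)}\mathbb P_\Sigma\big\{\kappa(\widehat\Sigma_T,\Sigma)>k+\varepsilon\ \text{ or }\ \bar{\mathcal L}(\widehat\Sigma_T,\Sigma)>v+\varepsilon\big\}=0 .$$

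**Theorem 4.1.** *Let Assumptions 3.1–3.3 hold.*

*(a) Let $k\in(\kappa_*,\infty]$. Take positive continuous $f_j$ with $\kappa(f_j,K^*)<k$, $\int f_j\,dF=1$ and $\mathcal L(f_j)\to\mathcal L_*(k)$. Each oracle estimator $f_j(S_T)^{-1}$ has limiting relative condition number below $k$ and limiting average loss $\mathcal L(f_j)$. The $f_j$ converge in $L^2(F)$ to a limit that is the same for all such sequences. For $k=\infty$, this limit is proportional to $1/d^*$.*

*(b) Conversely, let the data be Gaussian. Suppose that some sequence of estimators achieves a finite pair $(k,v)$ locally uniformly. Then $k\ge\kappa_*$. If $k>\kappa_*$, then also $v\ge\mathcal L_*(k)$.*

The estimators in (b) are arbitrary. They may be randomized, need not keep the sample eigenvectors, and may use knowledge of $H$ and $K$.

### 4.2 *Bona Fide* Estimator

Choose a cap $k\in[1,\infty]$ and a tolerance $\delta\in(0,1)$. Write $\widehat s(z):=T^{-1}\operatorname{Tr}(Y_TY_T'/T-z)^{-1}$. Let $\mathcal C_\delta$ be the convex cone of positive functions on $[0,\infty)$ whose supremum and Lipschitz constant are both at most $\delta^{-1}\inf f$.

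1. **Find the possible eigenvalues.** Let $\widehat K$ be the set of $\tau\in J$ such that $1+\tau\widehat s(x)\neq0$ for every $x\in(\delta,1/\delta)$ at distance more than $\delta$ from all sample eigenvalues. If $\widehat K$ is empty, return the identity matrix.

2. **Fit a spectrum that includes all of them.** Take an $N^{-1/2}$-net of $\widehat K$ with $O(N^{1/2})$ points. Let $\widehat H$ minimize, over probability measures $G$ on the net,
$$Q_T(G):=\int_0^1\Big|z+\frac1{\widehat s(z)}-\frac NT\int\frac{t\,dG(t)}{1+t\widehat s(z)}\Big|^2dx,\qquad z=x+i.$$
Form an $N\times N$ diagonal matrix $\Sigma^\circ$ from the points of the net. Use every point at least once, with multiplicities that match $N\widehat H$ up to a total error $O(N^{1/2})$.

3. **Simulate.** Draw $T$ Gaussian observations with covariance matrix $\Sigma^\circ$, and let $S^\circ$ be their sample covariance matrix. Let $\kappa^\circ(f)$ and $\mathcal L^\circ(f)$ be the two losses of $f(S^\circ)^{-1}$ relative to $\Sigma^\circ$.

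4. **Optimize.** Put $\widehat k:=\max\{k,\min_{\mathcal C_\delta}\kappa^\circ\}$. Let $\widehat f$ minimize $\mathcal L^\circ$ over $\mathcal C_\delta$ subject to $\kappa^\circ\le\widehat k$. Return $\widehat S_T:=\widehat f(S_T)^{-1}$.

The fit in Step 2 follows El Karoui (2008). Lolas and Ying (2021) also compute shrinkage by simulating from a fitted spectrum, for Frobenius losses.

Step 4 consists of two semidefinite programs in the values of $f$ at the eigenvalues of $S^\circ$, followed by linear interpolation. Indeed, the constraint reads $a(\Sigma^\circ)^{-1}\preceq f(S^\circ)\preceq\widehat ka(\Sigma^\circ)^{-1}$ for some scalar $a$, and $\mathcal L^\circ$ is quadratic once $\operatorname{Tr}f(S^\circ)=N$.

**Theorem 4.2.** *Let Assumptions 3.1–3.3 hold. Let $\delta=\delta_T\to0$ sufficiently slowly, where the required speed depends only on $J$, $B_0$ and the sequence $N(T)$.*

*(a) If $k>\kappa_*$, then $\widehat S_T$ achieves $(k,\mathcal L_*(k))$ locally uniformly.*

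*(b) If $k\le\kappa_*$, for instance if $k=1$, then $\widehat S_T$ achieves $(\kappa_*,\infty)$ locally uniformly.*

*(c) In both cases, $\kappa(\widehat S_T,\Sigma_T)\le\kappa^\circ(\widehat f)+\delta_T$ with probability tending to one.*

For Gaussian data, Theorem 4.1(b) shows that the bounds with a finite cap cannot be improved. With $k=\infty$, the estimator attains the optimal loss of Ledoit and Wolf (2014). Part (c) and Proposition 2.1 give an observable bound on the variance inflation of every signal.

## 5 Illustration of Worst-Case vs. Average-Case Shrinkage

Suppose that $H=\delta_1$. Then $d^*\equiv1$ on $\operatorname{Supp}(F)$, so the Ledoit–Wolf oracle collapses the bulk to a point. The optimal rule of Donoho and Ghorbani (2018), whose spikes all exceed one, does the same. When eigenvalues can hide on both sides of one, this is no longer optimal.

**Proposition 5.1.** *Let $H=\delta_1$, $c<1$ and $K\subset[1-\sqrt c,1+\sqrt c]\subset J$. Put $x_\pm:=(1\pm\sqrt c)^2$ and $\Lambda:=\pi^{-1}\log\frac{1+\sqrt c}{1-\sqrt c}$. Then $\kappa_*$ is the unique root above $1/(1-\sqrt c)$ of*
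$$\Big(\frac1{1+\sqrt c}-\frac1{\kappa_*}\Big)\Big(\kappa_*-\frac1{1-\sqrt c}\Big)=\Lambda^2 .$$
*It is attained by*
$$f(x)=\frac{\kappa_*\sqrt{x_+-x}+\gamma\sqrt{x-x_-}}{\sqrt{x_+-x}+\gamma\sqrt{x-x_-}}\ \text{ on }[x_-,x_+],\qquad\gamma:=\frac1\Lambda\Big(\kappa_*-\frac1{1-\sqrt c}\Big),$$
*and it is strictly smaller than $\kappa(1,K^*)=(1+\sqrt c)/(1-\sqrt c)$.*

For example, take $c=1/2$, with all population eigenvalues equal to one except for two at $1\pm\sqrt c$. Under the Ledoit–Wolf oracle, the worst signal has twice the optimal variance in the limit. Here $\kappa_*\approx4.30$, so the estimator of Section 4.2 with $k=1$ lowers this factor to about $1.63$.

## 6 Conclusion

Nonlinear shrinkage remains optimal for portfolio selection when the covariance matrix must protect every signal, but the shrinkage function changes. Under Assumptions 3.1–3.3, the limiting sample spectrum and the interval $J$ determine the trade-off between this protection and average performance. A data-driven estimator attains the trade-off, and for Gaussian returns no estimator improves on it locally uniformly. Rates of convergence, serial dependence and empirical performance are left open.

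## A Mathematical Proofs

### A.1 Preliminaries

Polynomials in operators are noncommutative. Call a pair of bounded operators $(D,V)$ on a Hilbert space $\mathcal H$ *admissible* for $(H,K)$ if $D$ is self-adjoint with spectrum in $K$ and
$$V^*g(D)V=\Big(\int g\,dH\Big)\mathbb I\quad\text{for every polynomial }g .$$
The map $g\otimes\xi\mapsto g(D)V\xi$ then extends to an isometry from $L^2(H)\otimes\mathcal H$ into $\mathcal H$. This defines $g(D)V$ for every $g\in L^2(H)$. We call the orthogonal complement $\mathcal E$ of the range of this isometry the *root space*.

A *Fock pair* is a direct integral of pairs $(D_\tau,V)$ with $\tau\in K$. For any admissible pair, define $W$ and $Z$ as in (3.2).

The first two lemmas adapt standard arguments for Toeplitz algebras; see Pimsner (1997) and Shlyakhtenko's appendix to Male (2012).

**Lemma A.1.** *(a) Every admissible pair is the direct sum of a Fock pair and a pair with zero root space. In the latter, $1_C(D)=0$ whenever $H(C)=0$.*

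*(b) For every vector $\xi$ of an admissible pair, there are vectors $\xi_j$ of a Fock pair such that $\langle\xi_j,q\xi_j\rangle\to\langle\xi,q\xi\rangle$ for all polynomials $q$ in $D,V,V^*$. Hence $\|q\|\le\max_{\tau\in K}\|q(D_\tau,V,V^*)\|$.*

*Proof.* (a) The space $\mathcal E$ reduces $D$, and $V^*\mathcal E=0$. Therefore
$$g_1\otimes\cdots\otimes g_n\otimes\xi\mapsto g_1(D)V\cdots g_n(D)V\xi$$
embeds $\mathcal F\otimes\mathcal E$ isometrically onto a reducing subspace. By the spectral theorem for $D|_{\mathcal E}$, this part is a Fock pair. The complement has zero root space. There $D$ is unitarily equivalent to multiplication by $t$ on a space $L^2(H)\otimes\mathcal H'$.

(b) Let $R$ be the unilateral shift on $\ell^2(\mathbb N)$. The pair $(D\otimes\mathbb I,V\otimes R)$ is admissible. For each $n$, its summand with zero root space is spanned by vectors to which $V\otimes R$ has been applied $n$ times. That summand lies in $\mathcal H\otimes\operatorname{Ran}R^n$ for all $n$, so it vanishes. Take $\xi_j:=\xi\otimes j^{-1/2}1_{\{1,\dots,j\}}$. The norm bound follows by considering $q^*q$. ∎

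**Lemma A.2.** *Let $c_n\to c$, $H_n\to H$ weakly, and $K_n\to K$ in Hausdorff distance, with $\operatorname{Supp}(H_n)\subset K_n\subset J$. For every polynomial $q$, the number $\max_{\tau\in K_n}\|q(D_\tau,W)\|$ computed from $(c_n,H_n)$ converges to its counterpart for $(c,H,K)$.*

*Proof.* Take the direct sum of the pairs over $\tau\in K_n$. In the C\*-algebra of bounded sequences modulo null sequences, these sums define an admissible pair for $(H,K)$. The norm in that algebra is the limit superior of the norms, so Lemma A.1(b) gives the upper bound.

For the lower bound, the vectors $p(D_\tau,V)e$ with $p$ a polynomial are dense in $\mathcal F$. Their squared norms, and those of their images under $q$, are polynomials in $\tau$, $\sqrt c$ and finitely many moments of $H$. These converge when $K_n\ni\tau_n\to\tau$. ∎

For real $u$, let $g_u(t):=\sqrt c\,t/(t-u)$. Define
$$\mathcal U:=\{u:\|g_u\|_{L^2(H)}<1\},\qquad\psi(u):=u+cu\int\frac{t\,dH(t)}{u-t},\qquad\Theta:=\psi(\mathcal U)\cap(0,\infty).$$
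On $\mathcal U$ we have $\psi(u)-\psi(u')=(u-u')(1-\langle g_u,g_{u'}\rangle)$, so $\psi$ is Lipschitz and strictly increasing.

For any finite measure $\mu$ on the line, $\liminf_{r\downarrow0}\mu([x-r,x+r])/r>0$ at $\mu$-almost every $x$. Hence
$$\int\frac{d\mu(y)}{(x-y)^2}=\infty\quad\text{for $\mu$-almost every }x.\tag{A.1}$$
In particular, $H(\mathcal U)=0$.

**Lemma A.3.** *(a) Let $u\in\mathcal U$ with $\psi(u)>0$. In any admissible pair, $\psi(u)\in\operatorname{spec}(Z)$ if and only if $u\in\operatorname{spec}(D)$.*

*(b) If $x>0$ and $\int(x-y)^{-2}dF(y)<\infty$, then $u:=-1/s(x)$ belongs to $\mathcal U$ and $x=\psi(u)\in\Theta$.*

*(c) In a pair with zero root space, $1_\Theta(Z)=0$. The projection $1_\Theta(Z_\tau)$ has rank at most one. If it is nonzero, then $\tau\in\mathcal U$ and it equals $1_{\{\psi(\tau)\}}(Z_\tau)$.*

*Proof.* Away from their kernels, $Z$ is unitarily equivalent to
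$$\underline Z:=(\mathbb I+\sqrt cV)^*D(\mathbb I+\sqrt cV)=D+\sqrt c\,(DV+V^*D)+c\int t\,dH .$$

(a) The operator $\beta_u:=g_u(D)V$ has norm $\|g_u\|<1$ and satisfies $(D-u)\beta_u=\sqrt c\,DV$. Multiplying out gives
$$\underline Z-\psi(u)=(\mathbb I+\beta_u)^*(D-u)(\mathbb I+\beta_u).\tag{A.2}$$
The outer factors are invertible.

(b) Let $\eta\downarrow0$ and write $s_\eta:=s(x+i\eta)$. By dominated convergence, $s_\eta$ has a real limit $s(x)$, and $\operatorname{Im}s_\eta/\eta$ has a limit $s_1\in(0,\infty)$. Equation (MP) rules out $s(x)=0$. With $u_\eta:=-1/s_\eta$, the imaginary part of (MP) gives
$$c\int\frac{t^2\,dH(t)}{|t-u_\eta|^2}=1-\frac{|s_\eta|^2\eta}{\operatorname{Im}s_\eta}\longrightarrow1-\frac{s(x)^2}{s_1}<1 .$$
Fatou's lemma yields $u\in\mathcal U$. The same $L^2$ bound gives uniform integrability, so we may pass to the limit in (MP). The result is $x=\psi(u)$.

(c) Let $C\subset\mathcal U$ be compact with $\rho:=\sup_C\|g_u\|<1$. Let $\xi$ be a unit vector in the range of $1_{\psi(C)}(\underline Z)$. Split $\psi(C)$ into at most $n$ Borel pieces of diameter $O(1/n)$. Let $\xi=\sum_j\xi_j$ be the corresponding orthogonal decomposition, and choose $u_j\in C$ with $\psi(u_j)$ in the $j$th piece. Put
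$$\zeta_n:=\sum_j(\mathbb I+\beta_{u_j})\xi_j .$$
Every $\beta_u^*\beta_{u'}$ is a scalar, so the vectors $\beta_{u_j}\xi_j$ are orthogonal. Thus $\|\zeta_n-\xi\|\le\rho$.

By (A.2), $\|(D-u_j)(\mathbb I+\beta_{u_j})\xi_j\|=O(1/n)\|\xi_j\|$. For an open set $O\supset C$, it follows that
$$\|1_{O^c}(D)\zeta_n\|=O(1/n)\sum_j\|\xi_j\|=O(n^{-1/2}).$$
Consequently,
$$1-\rho\le|\langle\xi,\zeta_n\rangle|\le(1+\rho)\|1_O(D)\xi\|+o(1).$$
Let $n\to\infty$ and then $O\downarrow C$. We find that $1_C(D)$ is injective on the range of $1_{\psi(C)}(\underline Z)$.

Now $H(C)=0$. So $1_C(D)=0$ if the root space is zero, while $1_C(D_\tau)$ has rank one if $\tau\in C$ and is zero otherwise. By Fatou's lemma, the sets $\{|u|\le j,\ \|g_u\|\le1-1/j\}$ are compact, and they increase to $\mathcal U$. This proves the rank statements. Taking $C$ to be a single point identifies the eigenvalue. ∎

### A.2 Proof of Proposition 2.1

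Put $P:=\Sigma^{1/2}\widehat\Sigma^{-1}\Sigma^{1/2}$, with extreme eigenvalues $a\le b$, and $y:=\Sigma^{-1/2}m$. The ratio in (2.1) equals $(y'P^2y)(y'y)/(y'Py)^2$. Since $(P-a)(b-P)\succeq0$,
$$2\sqrt{ab\,(y'P^2y)(y'y)}\le y'P^2y+ab\,y'y\le(a+b)\,y'Py .$$
Equality holds for a combination of two extreme eigenvectors with $y'P^2y=ab\,y'y$. This proves (2.1).

For the second claim, take $m:=\widehat\Sigma\widehat w$. By the first-order condition, the convex set lies in $\{w:m'w\ge m'\widehat w\}$. The minimum of $w'\Sigma w$ on this half-space is $(m'\widehat w)^2/(m'\Sigma^{-1}m)$. Dividing $\widehat w'\Sigma\widehat w$ by it gives the ratio in (2.1) for this $m$. ∎

### A.3 Proof of Theorem 3.1

We show that, almost surely, for every polynomial $q$,
$$\|q(\Sigma_T,X_T'X_T/T)\|\to\max_{\tau\in K}\|q(D_\tau,W)\|.\tag{A.3}$$
This suffices. By polynomial approximation, (A.3) gives the limits of $\|g(S_T)\|$ for all continuous $g$, and hence the Hausdorff convergence. It also gives the limits of the norms of $\Sigma_T^{1/2}f(S_T)\Sigma_T^{1/2}$ and its inverse. The limit of $\bar{\mathcal L}$ follows from (3.1).

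*Step 1: Comparison with free variables.* We use Theorems 2.2 and 2.4 of Bandeira et al. (2024), the second of which is due to Brailovskaya and van Handel (2024). Let $L=A_0+\sum_j\xi_jA_j$, where the $A_j$ are self-adjoint $d\times d$ matrices and the $\xi_j$ are independent standardized real variables with $\|\xi_jA_j\|\le R$. Let $L_{\rm free}$ be obtained by replacing the $\xi_j$ with free standard semicircular variables. Put $\sigma^2:=\|\sum_{j\ge1}A_j^2\|$ and $\nu^2:=\|\operatorname{Cov}(L)\|$. Then, with probability at least $1-(d+1)e^{-t}$, the Hausdorff distance between the spectra of $L$ and $L_{\rm free}$ is at most a universal constant times
$$(\nu\sigma)^{1/2}(\log d)^{3/4}+\nu t^{1/2}+R^{1/3}\sigma^{2/3}t^{2/3}+Rt.\tag{A.4}$$

By the moment bound and the Borel–Cantelli lemma, eventually no entry of $X_T$ exceeds $T^{1/3}$ in modulus. Truncating at this level and restandardizing changes $X_T/\sqrt T$ by a matrix of norm $o(1)$ and a factor $1+o(1)$. We may therefore assume that the entries are $O(T^{1/3})$.

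Consider the self-adjoint matrices
$$\Sigma_T\oplus0,\qquad\mathbb I_N\oplus0,\qquad\frac1{\sqrt T}\begin{pmatrix}0&X_T'\\X_T&0\end{pmatrix}.$$
Any affine expression in them with fixed self-adjoint matrix coefficients has $\sigma=O(1)$, $\nu=O(T^{-1/2})$ and $R=O(T^{-1/6})$. By (A.4) with $t=3\log d$, its spectrum is almost surely within $o(1)$ of that of its free version. In particular, the three matrices have bounded norms.

Let $p$ be a self-adjoint polynomial in these matrices. By self-adjoint linearization (Anderson, 2013), there is such an affine expression
$$L=\begin{pmatrix}0&r\\r^*&Q\end{pmatrix}\quad\text{with $Q^{-1}$ polynomial and }p=-rQ^{-1}r^* .$$
By Schur complementation, $p-x$ and $L-xe_{11}$ are invertible together, and
$$\|(p-x)^{-1}\|\le\|(L-xe_{11})^{-1}\|\le C\big(1+\|(p-x)^{-1}\|\big).$$
The same holds for the free versions. Apply (A.4) to $L-xe_{11}$ for rational $x$, and extend to real $x$ by Lipschitz continuity. Along any subsequence, $\operatorname{dist}(x,\operatorname{spec}p)$ then tends to zero if and only if $\operatorname{dist}(x,\operatorname{spec}p_{\rm free})$ does. By compactness, $\|p\|-\|p_{\rm free}\|\to0$. Taking $p=q^*q\oplus0$, we may replace $X_T'X_T/T$ in (A.3) by its free version $W_{\rm free}$.

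*Step 2: Identification of the free model.* Realize the semicircular variables as $\ell_{ti}+\ell_{ti}^*$, where the $\ell_{ti}$ are creation operators on a full Fock space with vacuum $\Omega$. Let $A:=T^{-1/2}(\ell_{ti})$ and $B:=T^{-1/2}(\ell_{ti}^*)$, both of size $T\times N$. Then $W_{\rm free}=(A+B)^*(A+B)$ and
$$A^*A=\mathbb I,\qquad Bg(\Sigma_T)B^*=T^{-1}\operatorname{Tr}g(\Sigma_T)\,\mathbb I,\qquad B(\mathbb C^N\otimes\Omega)=0 .$$
With $c_T:=N/T$ and $V_T:=c_T^{-1/2}B^*A$, the pair $(\Sigma_T,V_T)$ is admissible for $(H_T,\operatorname{spec}\Sigma_T)$. Its root space contains $\mathbb C^N\otimes\Omega$. On the reducing subspace $\mathcal G$ generated by $\mathbb C^N\otimes\Omega$, it is the direct sum of the pairs $(D_\tau,V)$ built from $H_T$, over the eigenvalues $\tau$ of $\Sigma_T$.

The displayed identities show that $B\mathcal G\subset\operatorname{Ran}A$. Hence $B^*B=B^*AA^*B$ on $\mathcal G$, which gives
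$$W_{\rm free}=(\mathbb I+\sqrt{c_T}V_T)(\mathbb I+\sqrt{c_T}V_T)^*\quad\text{on }\mathcal G.$$
The vacuum is separating for the semicircular variables. So restriction to $\mathcal G$ is injective, and therefore isometric, on the C\*-algebra generated by $\Sigma_T$ and $W_{\rm free}$. Thus $\|q(\Sigma_T,W_{\rm free})\|$ equals the right-hand side of (A.3) computed from $(c_T,H_T,\operatorname{spec}\Sigma_T)$. Lemma A.2 completes the proof. ∎

### A.4 Proof of Proposition 3.1

Theorem 3.1 implies $\operatorname{Supp}(F)\subset E$. Let $x>0$ lie outside $E$, and put $u:=-1/s(x)$. By Lemma A.3(a,b), $x\in\operatorname{spec}(Z_\tau)$ if and only if $u\in\{\tau\}\cup\operatorname{Supp}(H)$. Applying this to each $\tau\in K$ shows that $u\notin K$. For general $\tau\in J$, it follows that $x\in\operatorname{spec}(Z_\tau)$ if and only if $\tau=u$.

Whether $0\in\operatorname{spec}(Z_\tau)$ does not depend on $\tau$. This proves the stated equality. Finally, $-1/s$ is continuous and strictly increasing on each component of $(0,\infty)\setminus E$. Its image is open, so $K^*$ is compact. ∎

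### A.5 Proof of Theorem 4.1

**Part (a).** The limiting losses follow from Theorem 3.1 and $K\subset K^*$. For finite $k$, the inequality $\kappa(f,K^*)\le k$ means that, for some $a>0$,
$$aD_\tau^{-1}\preceq f(Z_\tau)\preceq kaD_\tau^{-1}\quad\text{for all }\tau\in K^*.\tag{A.5}$$
So the functions with $\kappa(f,K^*)<k$ and $\int f\,dF=1$ form a convex set. On it, $\mathcal L$ is the squared norm of $L^2(d^*dF)$. This norm is equivalent to that of $L^2(F)$, since $d^*\in J$ almost everywhere by (3.1). By the parallelogram law, all minimizing sequences converge to the same limit. For $k=\infty$, the Cauchy–Schwarz inequality and the density of continuous functions identify the limit as a multiple of $1/d^*$.

**Part (b).** We convert the given estimator into a continuous shrinkage function with nearly the same losses. In this proof we write $K$ for $K^*$, which leaves $E$ unchanged.

Fix $\varepsilon\in(0,1/4)$. Choose $\eta$ so that the supremum of the probabilities in Definition 4.1 is at most $\varepsilon$ for large $T$. Put $M:=(k+1)\bar\tau/\underline\tau$ and $A:=N\widehat\Sigma^{-1}/\operatorname{Tr}\widehat\Sigma^{-1}$. If $\kappa\le k+\varepsilon$, the spectrum of $A$ lies in $[1/M,M]$. Replace $A$ by $\mathbb I$ whenever its spectrum does not lie there. This does not increase the failure probability.

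Choose finitely supported laws $H_n\to H$ whose supports $K_n\subset K$ converge to $K$. Let $F_n$, $d_n^*$ and $E_n$ be the associated limiting objects. Lemma A.2 gives $E_n\to E$. The convergence $F_T\to F$ and (3.1) hold for every sequence with $H_T\to H$. A diagonal argument therefore gives $F_n\to F$ and $d_n^*dF_n\to d^*dF$.

*Step 1: Averaging.* Fix $\vartheta\in(0,\varepsilon)$ with $\vartheta\bar\tau<\eta/2$, and fix a large $n$. Let $\Sigma$ have spectrum $K_n$ and spectral distribution tending to $H_n$. Let $Y$ be Gaussian data with covariance matrix $\Sigma$. With an independent standard Gaussian matrix $G$, put
$$\widetilde Y:=\sqrt{1-\vartheta}\,Y+\sqrt{\vartheta\underline\tau}\,G .$$
Its rows have covariance matrix $\widetilde\Sigma:=(1-\vartheta)\Sigma+\vartheta\underline\tau\,\mathbb I$. We have $(1-\vartheta)\Sigma\preceq\widetilde\Sigma\preceq\Sigma$, and all rotations of $\widetilde\Sigma$ lie in $\mathcal N_T(\eta)$ for large $T$. With independent Haar orthogonal matrices $Q$ and $O$, define
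$$\bar A(Y):=\mathbb E\big[O\,A(Q\widetilde YO)\,O'\,\big|\,Y\big].$$
The expectation includes any randomization used by the estimator.

Consider the symmetric matrices $P$ with trace $N$ and spectrum in $[1/M,M]$ that satisfy $\kappa(P^{-1},\widetilde\Sigma)\le k+\varepsilon$ and $\bar{\mathcal L}(P^{-1},\widetilde\Sigma)\le v+\varepsilon$. They form a convex set. By Markov's inequality, with probability at least $1/2$ the conditional failure probability given $Y$ is at most $2\varepsilon$. In that case $\bar A(Y)$ is within $2M\varepsilon$ of the convex set in operator norm, and so
$$\kappa(\bar A^{-1},\Sigma)\le k':=k+C_0\varepsilon,\qquad\bar{\mathcal L}(\bar A^{-1},\Sigma)\le v':=v+C_0\varepsilon.\tag{A.6}$$
Here $C_0$ depends only on $k$, $v$ and $J$.

With positive probability, (A.6) holds for infinitely many $T$. Fix such a realization, and work along those $T$. We may also require the following almost sure properties:

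- the conclusions of Theorem 3.1 hold;
- the nonzero sample eigenvalues are distinct;
- they eventually exceed $\lambda_0:=\underline\tau(1-\sqrt c)^2/2$ (Bai and Yin, 1993).

*Step 2: Regularity.* By construction, $\bar A(Q_0YO_0)=O_0'\bar A(Y)O_0$ for orthogonal $Q_0$ and $O_0$. So we may take $Y$ rectangular diagonal, with entries $y_i=\sqrt{T\lambda_i}$. This matrix is unchanged by flipping the signs of row $i$ and column $i$, and by orthogonal transformations of its zero columns. Hence $\bar A(Y)=\operatorname{Diag}(\alpha_1,\dots,\alpha_N)$, with one common value on the null space.

We can write $\bar A(Y)=\mathbb E[\widetilde A(\widetilde Y)\mid Y]$ with $\|\widetilde A\|\le M$. Differentiating the Gaussian density in a direction $\Delta$ gives
$$\partial_\Delta\bar A=\sqrt{\frac{1-\vartheta}{\vartheta\underline\tau}}\ \mathbb E\big[\operatorname{Tr}(G'\Delta)\,\widetilde A(\widetilde Y)\,\big|\,Y\big].$$
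For orthonormal directions $\Delta_j$ and a coordinate vector $e_i$, Bessel's inequality yields
$$\sum_j\|(\partial_{\Delta_j}\bar A)e_i\|^2\le\frac{M^2}{\vartheta\underline\tau}.$$

For $y_i,y_j>0$, rotate rows $i,j$ and columns $i,j$ by the same angle. Then $Y$ moves with velocity $(y_i-y_j)(e_ie_j'+e_je_i')$. By equivariance, $\bar A$ moves with velocity $(\alpha_i-\alpha_j)(e_ie_j'+e_je_i')$. Taking $\Delta_j:=(e_ie_j'+e_je_i')/\sqrt2$, we obtain
$$\sum_{j\ne i,\ \lambda_j>0}\frac{(\alpha_i-\alpha_j)^2}{(y_i-y_j)^2}\le\frac{2M^2}{\vartheta\underline\tau}.$$
Since $(y_i-y_j)^2\le T(\lambda_i-\lambda_j)^2/(4\lambda_0)$, this gives
$$\frac1N\sum_{j\ne i,\ \lambda_j>0}\frac{(\alpha_i-\alpha_j)^2}{(\lambda_i-\lambda_j)^2}\le C_1\quad\text{whenever }\lambda_i>0,$$
with $C_1$ independent of $n$ and $T$.

Suppose that $\lambda_i,\lambda_l>0$ are both at distance less than $r$ from a point $x$. Divide $(\alpha_i-\alpha_l)^2\le2(\alpha_i-\alpha_j)^2+2(\alpha_l-\alpha_j)^2$ by $(|x-\lambda_j|+r)^2$ and sum over $j$. The result is
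$$(\alpha_i-\alpha_l)^2\int_{(0,\infty)}\frac{dF_T(y)}{(|x-y|+r)^2}\le4C_1.\tag{A.7}$$

*Step 3: Two passages to the limit.* Along a subsequence, the sets $\{(\lambda_i,\alpha_i)\}$ converge in Hausdorff distance to a compact set $\Gamma_n$ that projects onto $E_n$. Inequality (A.7) passes to $\Gamma_n$, with $F_n$ in place of $F_T$. Letting $r\downarrow0$ shows that $\Gamma_n$ has a single point above each $x>0$ in $E_n$ for which $\int(x-y)^{-2}dF_n(y)=\infty$.

Every positive point of $E_n$ has this property, by Lemma A.3(a,b), because the atoms of $H_n$ lie outside its set $\mathcal U$. There is also at most one point above zero. So $\Gamma_n$ is a compact graph, and hence the graph of a continuous function $f_n:E_n\to[1/M,M]$. Extending $f_n$ continuously, we have $\|\bar A-f_n(S_T)\|\to0$. By (A.6) and Theorem 3.1, the two limiting losses of $f_n$ in the model $(H_n,K_n)$ are at most $k'$ and $v'$.

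Now let $n\to\infty$ along a subsequence on which $\Gamma_n\to\Gamma$ and the constants in (A.5) converge to some $a>0$. The set $\Gamma$ projects onto $E$. Let $f^-(x)$ and $f^+(x)$ be its lowest and highest values above $x$. These functions are lower and upper semicontinuous, respectively.

Inequality (A.7) passes to $\Gamma$ and $F$. By Lemma A.3(b), $f^-=f^+$ on $E\setminus\Theta$. By (A.1), also $f^-=f^+$ $F$-almost everywhere.

If measures $\mu_n$ on $E_n$ converge weakly to $\mu$, lifting them to the graphs $\Gamma_n$ shows that
$$\int f^-d\mu\le\liminf\int f_n\,d\mu_n\le\limsup\int f_n\,d\mu_n\le\int f^+d\mu.\tag{A.8}$$
The same holds for the squares of these functions. Thus any Borel function $f$ between $f^-$ and $f^+$ has $\mathcal L(f)\le v'$. It is also continuous at each point of $E\setminus\Theta$.

*Step 4: Choosing the values on $\Theta$.* We find such an $f$ for which
$$aD^{-1}\preceq f(Z)\preceq k'aD^{-1}\tag{A.9}$$
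holds in each pair $(D_\tau,V)$ with $\tau\in K$.

Fix $\tau\in K$, and take $\tau_n\in K_n$ with $\tau_n\to\tau$. For polynomials $p,q$ in $D_{\tau_n}$ and $V$, consider the numbers $\langle pe,f_n(Z_{\tau_n})qe\rangle$ in model $n$. Along a subsequence they all converge. The norms $\|pe\|$ converge too, so the limits define a bounded self-adjoint operator $A_\tau$ on $\mathcal F$. Passing to the limit in (A.5) gives $aD_\tau^{-1}\preceq A_\tau\preceq k'aD_\tau^{-1}$.

The spectral measures of the vectors $pe$ converge weakly, so (A.8) gives
$$0\preceq A_\tau-f^-(Z_\tau)\preceq(f^+-f^-)(Z_\tau).$$
By Lemma A.3(c), the right-hand side is either zero or a multiple of the rank-one projection $1_{\{\psi(\tau)\}}(Z_\tau)$. Hence $A_\tau$ is obtained from $f^-(Z_\tau)$ by raising at most the single value $f^-(\psi(\tau))$, and not beyond $f^+(\psi(\tau))$.

For $x\in E\cap\Theta$, the point $\tau:=\psi^{-1}(x)$ belongs to $K$ by Lemma A.3(a). Let $f(x)$ be the least number $y\ge f^-(x)$ such that
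$$f^-(Z_\tau)+(y-f^-(x))\,1_{\{x\}}(Z_\tau)\succeq aD_\tau^{-1}.$$
Elsewhere put $f:=f^-$. Testing the inequality on a countable dense set of vectors expresses $f$ as a countable supremum of Borel functions, so $f$ is Borel. By minimality, $f\le f^+$ and $f(Z_\tau)\preceq A_\tau$. Therefore (A.9) holds for every $\tau\in K$.

*Step 5: Extension to all admissible pairs.* By Step 4, (A.9) holds in every Fock pair. Let $\xi$ be a vector of a pair with zero root space, and take $\xi_j$ as in Lemma A.1(b). The spectral measures of $Z$ at $\xi_j$ converge weakly to the spectral measure at $\xi$. By Lemma A.3(c), the latter is carried by $E\setminus\Theta$, where $f$ is continuous.

Therefore $\langle\xi_j,f(Z)\xi_j\rangle\to\langle\xi,f(Z)\xi\rangle$, and (A.9) passes to the limit. By Lemma A.1(a), (A.9) holds in every admissible pair.

*Step 6: A continuous function.* Let $\mathcal A$ be the C\*-algebra generated by $\bigoplus_{\tau\in K}(D_\tau,V)$. Consider the convex set of triples
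$$\big(g(Z)-aD^{-1}-P_1,\ \ k'aD^{-1}-g(Z)-P_2,\ \ g-f\big)\in\mathcal A_{\rm sa}\times\mathcal A_{\rm sa}\times L^1(F),$$
where $g:E\to[1/M,M]$ is continuous and $P_1,P_2\succeq0$.

Suppose that zero is not in its norm closure. The Hahn–Banach theorem then gives bounded functionals $\varphi_1,\varphi_2$, a function $\chi\in L^\infty(F)$ and $\gamma>0$ such that
$$\varphi_1\big(g(Z)-aD^{-1}\big)+\varphi_2\big(k'aD^{-1}-g(Z)\big)+\int\chi\,(g-f)\,dF\le-\gamma$$
for all such $g$. The $\varphi_i$ are positive, because the $P_i$ range over the positive cone. By the GNS construction, each is of the form $\langle\xi_i,\cdot\,\xi_i\rangle$ in an admissible pair.

Let $g\to f$ in $L^1$ with respect to the sum of $F$ and the spectral measures of $Z$ at $\xi_1$ and $\xi_2$. By Step 5, the left-hand side has a nonnegative limit. This is a contradiction.

So there are continuous $g_j$ that satisfy (A.9) up to errors of vanishing norm and converge to $f$ in $L^1(F)$. They have $\limsup\kappa(g_j,K)\le k'$ and $\lim\mathcal L(g_j)\le v'$. Since $\varepsilon$ was arbitrary, $k\ge\kappa_*$.

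Finally, let $k>\kappa_*$, and fix $g_0$ with $\kappa(g_0,K)<k$. Scale $g_0$ and the $g_j$ so that their lower constants in (A.5) equal one. For small $t>0$,
$$\kappa\big((1-t)g_j+tg_0,K\big)\le(1-t)\kappa(g_j,K)+t\kappa(g_0,K).$$
This is below $k$ once $\varepsilon$ is small and $j$ is large. The functions are uniformly bounded above and below on $E$, so mixing changes $\mathcal L$ by $O(t)$. Letting $\varepsilon\downarrow0$ and then $t\downarrow0$ gives $\mathcal L_*(k)\le v$. ∎

### A.6 Proof of Theorem 4.2

Let $H^\circ$ be the spectral distribution of $\Sigma^\circ$. Let $\Omega_T(\delta)$ be the event that:

(i) $\operatorname{spec}(\Sigma_T)\subset\widehat K$;

(ii) the Lévy distance between $H^\circ$ and $H_T$ is at most $\delta$;

(iii) for all $f\in\mathcal C_\delta$, $\kappa(f(S_T)^{-1},\Sigma_T)\le\kappa^\circ(f)+\delta$ and $\bar{\mathcal L}(f(S_T)^{-1},\Sigma_T)\le\mathcal L^\circ(f)+\delta$.

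*Step 1: For fixed $\delta$, $\mathbb P(\Omega_T(\delta))\to1$.* By Theorem 3.1, the points $x$ used to define $\widehat K$ eventually lie in the compact set
$$C:=\{x\in[\delta,1/\delta]:\operatorname{dist}(x,E)\ge\delta/2\}.$$
On $C$, $\widehat s\to s$ uniformly. By Proposition 3.1, $1+\tau s(x)$ does not vanish on $K\times C$. So (i) holds eventually, almost surely.

Next, $Q_T$ converges uniformly over laws on $J$ to the weakly continuous functional $Q$ defined with $(s,c)$ in place of $(\widehat s,N/T)$. By (MP), $Q(H)=0$. If $Q(G)=0$, then $\int(1/t+\omega)^{-1}d(G-H)(t)$ vanishes for $\omega$ on a nondegenerate curve in $\mathbb C^+$. Analyticity and Stieltjes inversion then give $G=H$. By (i), some laws on the net converge to $H$. Therefore $Q(\widehat H)\to0$ and $H^\circ\to H$ almost surely, which gives (ii).

Now condition on the data. Every subsequence has a further subsequence along which $\operatorname{spec}(\Sigma^\circ)$ converges to a set $K^\circ\supset K$. Apply Theorem 3.1 to the real sample and to the simulated one. The convergence is uniform over $\mathcal C_\delta$, by scale invariance and the Arzelà–Ascoli theorem. Since $\kappa(f,K)\le\kappa(f,K^\circ)$, (iii) follows.

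*Step 2: Choice of $\delta_T$.* The convergence in Step 1 is uniform over all $\Sigma_T$ with spectrum in $J$ and all entry laws allowed by Assumption 3.3. Indeed, a sequence of counterexamples would have a subsequence satisfying Assumption 3.2.

So there are $T_j\uparrow\infty$ such that $\mathbb P(\Omega_T(1/j))\ge1-1/j$ uniformly for $T\ge T_j$. Take $\delta_T:=1/j_T$, for any $j_T\to\infty$ with $T_{j_T}\le T$. This is the meaning of "sufficiently slowly". Then $\mathbb P(\Omega_T(\delta_T))\to1$, which proves (c).

*Step 3: Optimality.* Let $\tau\in J\setminus K^*$, so that $\tau=-1/s(x)$ for some positive $x\notin E$. Near $x$, the function $-1/\widehat s$ converges uniformly to the strictly increasing function $-1/s$. By the intermediate value theorem, a fixed neighborhood of $\tau$ is eventually disjoint from $\widehat K$. By compactness, $\widehat K$ eventually lies in any given neighborhood of $K^*$.

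Also, $H^\circ\to H$ in probability. Conditioning on the data and passing to subsequences as in Step 1, we obtain
$$\kappa^\circ(f)\le\kappa(f,K^*)+o_P(1),\qquad\mathcal L^\circ(f)=\mathcal L(f)+o_P(1)$$
for each fixed Lipschitz $f$ that is bounded away from zero and infinity. Such functions eventually belong to $\mathcal C_{\delta_T}$, and they suffice in the infima defining $\kappa_*$ and $\mathcal L_*(k)$.

It follows that $\widehat k\le\max\{k,\kappa_*\}+o_P(1)$. If $k>\kappa_*$, any such $f$ with $\kappa(f,K^*)<k$ is feasible with probability tending to one. Hence $\mathcal L^\circ(\widehat f)\le\mathcal L_*(k)+o_P(1)$. Property (iii) transfers both bounds to $\widehat S_T$.

Suppose that local uniformity failed. There would be $\eta_j\to0$, sample sizes $T_j'\to\infty$, and matrices in $\mathcal N_{T_j'}(\eta_j)$ with failure probability bounded away from zero. A subsequence would satisfy Assumption 3.2 with the same $H$ and some $K'\subset K^*$. By Proposition 3.1, $(K')^*\subset K^*$, so the optimal values for $K'$ are no larger than those for $K$. This contradicts the bounds just proved. ∎

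### A.7 Proof of Proposition 5.1

Here $\mathcal U=\{u:|u-1|>\sqrt c\}$ and $\psi(u)=u+cu/(u-1)$. We use the latter formula for all $u\ne1$. By Lemma A.3, $E=[x_-,x_+]$ and $K^*=[1-\sqrt c,1+\sqrt c]$.

The space $\mathcal F$ is $\ell^2(\mathbb N)$, and $D_\tau^{-1}=\mathbb I+(1/\tau-1)ee^*$. The operator $Z_\tau$ is the Jacobi matrix with diagonal $(\tau,1+c,1+c,\dots)$ and off-diagonal $(\sqrt{c\tau},\sqrt c,\sqrt c,\dots)$. Its continued fraction gives
$$\langle e,(Z_\tau-z)^{-1}e\rangle=-\frac1{z(1+\tau s(z))},\qquad\text{where } zs^2+(z+1-c)s+1=0 .$$
By Stieltjes inversion, the spectral measure $\mu_\tau$ of $Z_\tau$ at $e$ satisfies
$$\frac{\tau-1}\tau\,d\mu_\tau(x)=\frac{c\,dF(x)}{\psi(\tau)-x}\qquad\text{for }0<|\tau-1|\le\sqrt c.\tag{A.10}$$
In this range, $\psi(\tau)\ge x_+$ for $\tau>1$ and $\psi(\tau)\le x_-$ for $\tau<1$. Equality holds at the endpoints.

For $g\ge0$ and $b>0$, we have $g(Z_\tau)\succeq b\,ee^*$ if and only if $b\int g^{-1}d\mu_\tau\le1$. So (A.5) with $a=1$ is equivalent to $1\le f\le k$ on $E$ together with
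$$\int\frac{ck\,dF}{(x_+-x)(k-f)}\le1,\qquad\int\frac{c\,dF}{(x-x_-)(f-1)}\le1 .$$

Put $\phi:=(k-f)/(f-1)$, $\rho(x):=\sqrt{(x-x_-)/(x_+-x)}$ and $d\omega:=dx/(2\pi x)$ on $E$. The Marčenko–Pastur density gives
$$\frac{c\,dF}{x_+-x}=\rho\,d\omega,\qquad\frac{c\,dF}{x-x_-}=\frac{d\omega}\rho .$$
By (A.10), these measures have masses $\sqrt c/(1+\sqrt c)$ and $\sqrt c/(1-\sqrt c)$. The two conditions therefore become
$$\int\frac\rho\phi\,d\omega\le\frac1{1+\sqrt c}-\frac1k,\qquad\int\frac\phi\rho\,d\omega\le k-\frac1{1-\sqrt c}.$$

By the Cauchy–Schwarz inequality, the product of the left-hand sides is at least $\omega(E)^2=\Lambda^2$. Equality holds when $\phi=\gamma\rho$ for a constant $\gamma$. The product of the right-hand sides increases from zero to infinity on $k>1/(1-\sqrt c)$. This gives the stated $\kappa_*$, $\gamma$ and $f$.

At $k=(1+\sqrt c)/(1-\sqrt c)$, the product of the right-hand sides equals $\int\rho\,d\omega\int\rho^{-1}d\omega$. This exceeds $\Lambda^2$, because $\rho$ is not constant. Hence $\kappa_*$ is strictly smaller. ∎
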